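\documentclass[10pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spanop}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Ct}{\mathcal{R}}

\title{A Markov Parameter-Based Proof of the Intrinsic Dimension Formula\\ for Minimal Continuous-Time MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits the filtered input--output vector used in model-free output feedback linear quadratic regulation (LQR). For a controllable and observable plant with $n$ states, $m$ inputs, and $p$ outputs, Chen, Liu, Wang, Lin, and Fu proved that the $n(m+p)$ components of this vector, viewed as zero-state responses to the input, span a space of dimension $n(m+1)$. We prove their theorem by writing down one matrix. When the transfer functions are cleared of the filter denominator and expanded at infinity, their coefficient matrix is block triangular, and its diagonal blocks are an identity matrix and the product of the observability and controllability matrices. The proof needs no auxiliary lemma, polynomial division, quotient space, or count of linear relations. It also shows that controllability and observability are both necessary for the formula. A small example displays the matrix.
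\end{abstract}

\section{Introduction}

Learning a linear quadratic regulator from input--output data requires a measurable substitute for the state. Rizvi and Lin~\cite{Rizvi2020} obtain one by passing each of the $m$ inputs and $p$ outputs of an $n$th-order plant through a stable filter of order $n$. The filter states form a vector $z(t)\in\R^{n(m+p)}$, which replaces the state in the Bellman regressions. A linear relation among the components of $z(t)$ makes these regressions singular, so it matters how many components are independent.

Several works address this question for controllable and observable plants. Xie, Ni, Yang, and Xu~\cite[Lemma~3.4]{Xie2026} append $n$ autonomous components to $z(t)$ and obtain the rank $n(m+2)$ under persistent excitation. As in the continuous-time fundamental lemma~\cite{Schmitz2024}, they express the input and output derivatives as a block triangular matrix times the input derivatives and the state. A separate excitation theorem then supplies the rank of the second factor. Chen, Liu, Wang, Lin, and Fu~\cite[Theorem~3.13]{Chen2026} showed that $z(t)$ itself has intrinsic dimension $n(m+1)$. Their proof uses four lemmas on polynomial row vectors, working modulo the subspace generated by the inputs. In later work~\cite{Chen2026b}, they designed filters that have only $n(m+1)$ states from the outset.

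The shortest proof known to us is due to Dinh, Peregudin, Borisov, and Zhivitskii~\cite[Lemma~1]{Dinh2026}. It is written for $p=m$ and distinct real filter poles, but the argument extends at once to the general case. It determines all linear relations among the components by polynomial division, counts them, and subtracts the count from the number of components. Both this proof and that of~\cite{Chen2026} therefore rest on a division identity for the resolvent and on an auxiliary space whose dimension has to be found.

This article removes both of these ingredients. Multiplying the plant transfer matrix by $s$ merely shifts its sequence of Markov parameters. Hence the coefficients of all the components can be listed directly, and their rank can be read from the list. The tools are classical. In particular, the factorization of a block Hankel matrix into observability and controllability matrices comes from the realization theory of Ho and Kalman~\cite{HoKalman1966}, although we invoke no realization theorem. The dimension formula belongs to~\cite{Chen2026}, and the contribution here is the shorter derivation.

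Section~2 fixes the plant and the filters. Section~3 proves the formula, compares the proof with the earlier ones, and deduces the single-input multi-output (SIMO) case. Section~4 obtains the reduced state parametrization from the same expansion. Section~5 gives an example, and Section~6 concludes.

\emph{Notation:} We write $I_n$ for the identity matrix of order $n$, $\col(\cdot)$ for vertical stacking, $e_i$ for the $i$th unit row vector of the appropriate length, and $C_j$ for the $j$th row of $C$. Spans and linear independence are taken over $\R$, also for rational row vectors. The rank of a real matrix with finitely many rows and infinitely many columns is the dimension of its row space.

\section{Preliminaries}

\subsection{Plant and Assumptions}

The plant is
\begin{equation}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
\label{eq:plant}
\end{equation}
with $x(t)\in\R^n$, $y(t)\in\R^p$, and a piecewise continuous input $u(t)\in\R^m$. Put
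\[
G(s)=C(sI_n-A)^{-1}B,\qquad
\Ob=\col(C,CA,\ldots,CA^{n-1}),\qquad
\Ct=\begin{bmatrix}B&AB&A^2B&\cdots\end{bmatrix}.
\]
The hypotheses are those of~\cite{Chen2026}, in their usual rank form.

\begin{assumption}\label{ass:c}
The plant is controllable, that is, $\rank\Ct=n$.
\end{assumption}

\begin{assumption}\label{ass:o}
The plant is observable, that is, $\rank\Ob=n$.
\end{assumption}

\subsection{Filtered Input--Output Vector}

Fix a monic Hurwitz polynomial $\Lambda(s)$ of degree $n$. Let $(A_f,b_f)$ be its companion pair, so that
\begin{equation}
(sI_n-A_f)^{-1}b_f=\col(1,s,\ldots,s^{n-1})/\Lambda(s).
\label{eq:companion}
\end{equation}
The filters of~\cite{Rizvi2020} are
\[
\dot\zeta_{u_i}=A_f\zeta_{u_i}+b_fu_i\quad(1\le i\le m),\qquad
\dot\zeta_{y_j}=A_f\zeta_{y_j}+b_fy_j\quad(1\le j\le p),
\]
and the filtered vector is $z=\col(\zeta_{u_1},\ldots,\zeta_{u_m},\zeta_{y_1},\ldots,\zeta_{y_p})$.

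\section{Intrinsic Dimension of the Filtered Vector}

\subsection{Problem Formulation}

As in the Laplace-domain analysis of~\cite{Chen2026}, the plant and the filters start from rest throughout this section. Components of $z$ are called linearly dependent if a nontrivial real combination of them vanishes for every input and every time. This happens exactly when the same combination of their transfer functions is zero.

By~\eqref{eq:companion}, the transfer functions from $u$ to the components of $z$ are, up to order, the rows of $W(s)/\Lambda(s)$, where
\begin{equation}
W(s)=\col\big(I_m,\ sI_m,\ \ldots,\ s^{n-1}I_m,\ G(s),\ sG(s),\ \ldots,\ s^{n-1}G(s)\big).
\label{eq:W}
\end{equation}
With $a(s)=\det(sI_n-A)$, the rows of $a(s)W(s)$ form the polynomial set studied in~\cite{Chen2026}:
\[
\mathcal S_{\rm MIMO}=\big\{s^ra(s)e_i,\ \ s^rC_j\adj(sI_n-A)B\ :\ 0\le r<n,\ 1\le i\le m,\ 1\le j\le p\big\}.
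\]
A common nonzero scalar factor does not affect linear relations. Thus the components of $z$, the set $\mathcal S_{\rm MIMO}$, and the rows of $W$ span spaces of the same dimension $d$.

\begin{problem}[Intrinsic Dimension]
Find the dimension $d$ of the real span of the rows of $W(s)$.
\end{problem}

\subsection{MIMO Systems}

\begin{theorem}[{\cite[Theorem~3.13]{Chen2026}}]\label{thm:main}
Under Assumptions~\ref{ass:c} and~\ref{ass:o}, the components of $z$, as zero-state responses to the input, span a space of dimension
\[
d=\dim\spanop\mathcal S_{\rm MIMO}=n(m+1).
\]
\end{theorem}

\begin{proof}
For large $|s|$, the geometric series gives
\begin{equation}
(sI_n-A)^{-1}=\sum_{k\ge0}A^ks^{-k-1}.
\label{eq:series}
\end{equation}
Hence, for $r,k\ge0$, the coefficient of $s^{-k-1}$ in $s^rG(s)$ is $(CA^r)(A^kB)$. Each row of $W(s)$ is determined by its coefficients of $1,s,\ldots,s^{n-1}$ and of $s^{-1},s^{-2},\ldots$. Listing them in this order, we get
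\begin{equation}
d=\rank\begin{bmatrix}I_{nm}&0\\ *&\Ob\Ct\end{bmatrix}=nm+\rank(\Ob\Ct),
\label{eq:rank}
\end{equation}
whatever the block $*$ is. Since $\Ob$ has a left inverse, $\rank(\Ob\Ct)=\rank\Ct=n$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
Let $f(s)$ and $g(s)=\sum_rg_rs^r$ be polynomial rows of degree less than $n$. The argument of~\cite[Lemma~1]{Dinh2026} has four steps.
\begin{enumerate}
\item[(i)] Division gives $gG=\pi_g+\big(\sum_rg_rCA^r\big)(sI_n-A)^{-1}B$ with $\pi_g$ polynomial.
\item[(ii)] By controllability, a constant row $q$ with $q(sI_n-A)^{-1}B=0$ is zero.
\item[(iii)] By (i), (ii), and $\deg\pi_g<n$, the relations $f+gG=0$ correspond bijectively to the left null vectors of $\Ob$.
\item[(iv)] Rank--nullity is applied once to count these vectors and once more to recover $d$.
\end{enumerate}
In~\cite{Chen2026}, steps (i) and (ii) appear as Lemmas~3.9 and~3.10, and a direct-sum argument based on Lemmas~3.8 and~3.12 takes the place of (iii) and (iv). The series~\eqref{eq:series} serves there only to prove (ii). When it is applied to all of $W$ at the start, it gives the whole theorem. Steps (i), (iii), and (iv) disappear, and (ii) reduces to the hypothesis $\rank\Ct=n$. Unlike the triangular factors in~\cite{Xie2026,Schmitz2024}, the matrix in~\eqref{eq:rank} does not multiply a data matrix, so no excitation theorem is needed either.
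\end{remark}

\begin{remark}[Necessity of the assumptions]
Equation~\eqref{eq:rank} holds for every triple $(A,B,C)$. Since $\rank(\Ob\Ct)\le\min\{\rank\Ob,\rank\Ct\}$, we have $d<n(m+1)$ whenever either assumption fails.
\end{remark}

\begin{remark}[A single trajectory]
For one fixed input, the components of $z$ are functions of time that span a space of dimension at most $d$. Equality holds if each $u_i$ is the unit step switched on at $t=i-1$. Indeed, suppose that $cz(t)=0$ on $[0,m]$ for a constant row $c$, and let $h_i$ be the step response from $u_i$ to $cz$. Then $h_1$ vanishes on $(0,1)$, and hence identically, because it is analytic. The interval $(1,2)$ now gives $h_2=0$, and so on. Therefore $cz$ vanishes for every input.
\end{remark}

\subsection{SIMO Systems}

For $m=1$, write $\mathcal S_{\rm SIMO}$ for $\mathcal S_{\rm MIMO}$. The SIMO theorem of~\cite{Chen2026} also asserts that one combination of the outputs suffices. To recover this assertion, we use the Popov--Belevitch--Hautus tests~\cite{Kailath1980}. They state that $(A,B)$ is controllable if and only if $[\lambda I_n-A\ \ B]$ has rank $n$ for all $\lambda\in\mathbb C$, and that $(C,A)$ is observable if and only if $Cw\ne0$ for every complex eigenvector $w$ of $A$.

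\begin{corollary}[{\cite[Theorem~3.6]{Chen2026}}]
Let $m=1$ and let Assumptions~\ref{ass:c} and~\ref{ass:o} hold. Then $\spanop\mathcal S_{\rm SIMO}$ has dimension $2n$. For some $v\in\R^p$, it is spanned by the polynomials $s^ra(s)$ and $s^rv\T C\adj(sI_n-A)B$, $0\le r<n$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the dimension. Since $B$ has one column, controllability forces every eigenspace of $A$ to be a line. For an eigenvector $w$ we have $Cw\neq0$, so $v\T Cw=0$ defines a proper subspace of $\R^p$. Choose $v$ outside these finitely many subspaces. Then $(v\T C,A)$ is observable. By Theorem~\ref{thm:main} for $(A,B,v\T C)$, the listed polynomials span a $2n$-dimensional subspace of $\spanop\mathcal S_{\rm SIMO}$, which must be the whole space.
\end{proof}

\section{Reduced State Parametrization}

The learning algorithms of~\cite{Chen2026} use $n(m+1)$ independent components of $z$ that still parameterize the state~\cite[Corollary~3.14]{Chen2026}. The expansion~\eqref{eq:series} yields such a selection explicitly.

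Under Assumption~\ref{ass:o}, choose a set $J$ of $n$ pairs $(r,j)$ such that the corresponding rows $C_jA^r$ of $\Ob$ form an invertible matrix $\Ob_J$. Let $z_J$ consist of the $nm$ input-filtered components and the $n$ components $[\zeta_{y_j}]_{r+1}$, $(r,j)\in J$. Retaining all input entries and $n$ output entries parallels the discrete-time construction in~\cite{Alsalti2023}. The matrix $\Lambda(A)\Ob_J^{-1}$ used below is familiar from Ackermann's formula~\cite{Kailath1980}.

\begin{corollary}\label{cor:reduced}
Under Assumptions~\ref{ass:c} and~\ref{ass:o}, the $n(m+1)$ components of $z_J$ are linearly independent as zero-state responses. Moreover, there is a constant matrix $M_J$ such that $x(t)-M_Jz_J(t)\to0$ exponentially for every input and all initial states of the plant and the filters.
\end{corollary}

\begin{proof}
Keeping only the selected rows in~\eqref{eq:rank} gives the rank $nm+\rank(\Ob_J\Ct)=n(m+1)$, which proves independence.

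Let $E(s)$ be the $n\times p$ matrix with rows $s^re_j$, $(r,j)\in J$, ordered as in $\Ob_J$. Set
\[
N=\Lambda(A)\Ob_J^{-1},\qquad
P(s)=\big(\Lambda(s)I_n-NE(s)C\big)(sI_n-A)^{-1}.
\]
By~\eqref{eq:series}, the coefficient of $s^{-k-1}$ in $P(s)$ is $(\Lambda(A)-N\Ob_J)A^k=0$ for every $k\ge0$. Hence $P(s)$ is a polynomial matrix of degree less than $n$. Multiplying the transformed state $X(s)=(sI_n-A)^{-1}(BU(s)+x(0))$ on the left by $I_n-NE(s)C/\Lambda(s)$ gives
\begin{equation}
X(s)=N\frac{E(s)Y(s)}{\Lambda(s)}+\frac{P(s)BU(s)}{\Lambda(s)}+\frac{P(s)x(0)}{\Lambda(s)}.
\label{eq:param}
\end{equation}
If the filters start from rest, then by~\eqref{eq:companion} the first two terms are the transform of $M_Jz_J(t)$ for a constant matrix $M_J$. The last term is strictly proper, has a Hurwitz denominator, and does not depend on $u$, so its inverse transform decays exponentially. By causality, the time-domain form of~\eqref{eq:param} extends to inputs without a Laplace transform, since the input may be cut off after any given time. Nonzero initial filter states add only terms that are linear in $e^{A_ft}$, and these also decay exponentially.
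\end{proof}

\section{Numerical Example}

Take $n=m=p=2$, $B=C=I_2$, and $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. Both assumptions hold, and $G(s)=s^{-1}I_2+s^{-2}A$. Apart from zero columns, the matrix in~\eqref{eq:rank} is
\[
\begin{array}{c|cc|cc}
 &1&s&s^{-1}&s^{-2}\\ \hline
I_2&I_2&0&0&0\\
sI_2&0&I_2&0&0\\ \hline
G&0&0&I_2&A\\
sG&I_2&0&A&0
\end{array}
\]
Its first six rows are independent. Because $A^2=0$, the fourth block row equals the first plus $A$ times the third. The eight components of $z$ therefore span a space of dimension $6=n(m+1)$. In Corollary~\ref{cor:reduced}, one may keep the four input-filtered components and the first component of each output filter.

\section{Conclusion}

For a controllable and observable plant, the intrinsic dimension $n(m+1)$ of the zero-state filtered vector was obtained as the rank of one block triangular coefficient matrix. The inputs contribute an identity block of order $nm$, and the outputs contribute a Hankel block of rank $n$. The same expansion showed that both assumptions are necessary and produced a reduced state parametrization.

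\begin{thebibliography}{9}

\bibitem{Rizvi2020}
S.~A.~A. Rizvi and Z.~Lin, ``Reinforcement learning-based linear quadratic regulation of continuous-time systems using dynamic output feedback,'' \emph{IEEE Transactions on Cybernetics}, vol.~50, no.~11, pp.~4670--4679, 2020.

\bibitem{Xie2026}
J.~Xie, Y.-H. Ni, Y.~Yang, and B.~Xu, ``Data-enabled policy and value iteration for continuous-time linear quadratic output feedback control,'' arXiv:2603.14386.

\bibitem{Schmitz2024}
P.~Schmitz, T.~Faulwasser, P.~Rapisarda, and K.~Worthmann, ``A continuous-time fundamental lemma and its application in data-driven optimal control,'' arXiv:2407.12179.

\bibitem{Chen2026}
Q.~Chen, M.~Liu, L.~Wang, Z.~Lin, and M.~Fu, ``Reinforcement learning-based output feedback LQR for continuous-time MIMO systems,'' arXiv:2608.11750.

\bibitem{Chen2026b}
Q.~Chen, M.~Liu, L.~Wang, Z.~Lin, and M.~Fu, ``A new approach of state parametrization for data-driven output feedback LQR,'' arXiv:2612.30533.

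\bibitem{Dinh2026}
N.~T. Dinh, A.~Peregudin, O.~Borisov, and A.~Zhivitskii, ``Optimal output regulation from input-output data via controller-state reset,'' arXiv:2612.46625.

\bibitem{HoKalman1966}
B.~L. Ho and R.~E. Kalman, ``Effective construction of linear state-variable models from input/output functions,'' \emph{Regelungstechnik}, vol.~14, pp.~545--548, 1966.

\bibitem{Kailath1980}
T.~Kailath, \emph{Linear Systems}. Englewood Cliffs, NJ: Prentice-Hall, 1980.

\bibitem{Alsalti2023}
M.~Alsalti, V.~G. Lopez, and M.~A. M\"uller, ``Notes on data-driven output-feedback control of linear MIMO systems,'' arXiv:2311.17484.

\end{thebibliography}

\end{document}
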